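# The Price of Exact Marginals: Sharp Log-Score Error of Rescaled Circulant Covariances on Matérn Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

SCORE approximates a Gaussian covariance by a diagonally rescaled circulant matrix. It fits the marginal variances first and then freezes them. We determine the cost of this restriction in Kullback–Leibler divergence, at population level, for a Matérn process of smoothness $\nu$ observed at $d$ equispaced points of a fixed interval. For $\nu>1/2$, the best forecast with exact marginals has error $(\nu-\frac12)d\log d+\mathcal O(d)$, whereas the least error in the whole class is

$$(1+o(1))\,\frac{(2\nu-1)^{3/2}}{4\pi}\,\sqrt d\,(\log d)^{3/2}.$$

For $0<\nu\le1/2$, the two errors have orders $d^{2\nu}$ and $d^{2\nu/(2\nu+1)}$. The lower bounds hold for every positive rescaling and every circulant core. The upper bounds use the rescaling as a data taper. For $\nu>1/2$, we also find the leading-order trade-off between the error and the spread of the predicted variances.

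## 1 INTRODUCTION

Gaussian forecasts in high dimension need covariance models with few parameters and fast algebra. Bülte, Partow, Gupta, Esser and Kutyniok [1] propose SCORE, whose default covariance is $D_\tau RD_\tau$. Here $D_\tau$ holds the marginal standard deviations, and the *core* $R$ is a circulant correlation matrix. The two factors are fitted in that order. At the population optimum the marginals are exact and $R$ is the best core given these marginals [1, Proposition 3.4].

The authors observe that a joint fit can gain only at the expense of the marginals [1, Remark 3.1], but they do not quantify this gain. They regard stationary dependence as the favorable case for their model. Since a stationary target has constant variance, one might expect that freeing $D_\tau$ achieves little there.

We show that, under the log score, it gains a polynomial factor on Matérn targets of every smoothness. Table 1 summarizes the result.

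| Smoothness | Exact marginals | Joint fit |
|---|---|---|
| $0<\nu<\frac12$ | $\Theta(d^{2\nu})$ | $\Theta(d^{2\nu/(2\nu+1)})$ |
| $\nu=\frac12$ | $\Theta(d)$ | $\Theta(\sqrt d)$ |
| $\nu>\frac12$ | $\sim(\nu-\frac12)\,d\log d$ | $\sim\frac{(2\nu-1)^{3/2}}{4\pi}\sqrt d\,(\log d)^{3/2}$ |

*Table 1: Least KL divergence for a Matérn target on $d$ equispaced points of a fixed interval.*

The cause is the boundary. A circulant core treats the first and last coordinates as neighbors, and the jump between them adds variance at every frequency. A joint fit can inflate the predicted variances near both ends, so that the standardized signal fades in and out. The main work is to find the best way of doing this and to prove that no other positive rescaling does better.

**Contributions.** We prove the following for one-dimensional grids and circulant cores.

*1.* We establish every entry of Table 1, with matching upper and lower bounds (Theorem 3.2).

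*2.* For $\nu>1/2$, we determine the leading-order error when the predicted variances differ by a factor of at most $d^\alpha$. Any fixed bound on this factor leaves the leading term of the staged error unchanged (Theorem 3.3).

*3.* We bound the joint error by $\mathcal O(\sqrt d\,V^{3/2})$ for every stationary target whose log-spectral density has total variation at most $V\in[1,d^{1/4}]$ (Theorem 3.4).

## 2 BACKGROUND

Coordinates are indexed by $t=0,\dots,d-1$. The Fourier frequencies are $\omega_k=2\pi k/d$ for $-d/2<k\le d/2$. We write $\langle\cdot\rangle$ for the average over the circle $[-\pi,\pi]$. Further conventions are collected in Appendix A.

### 2.1 Staged and joint fits

Let $\mathcal P_d$ consist of all Gaussians $P=\mathcal N(\mu,D_\tau RD_\tau)$, where $D_\tau=\operatorname{diag}(\sqrt\tau)$, $\tau\in\mathbb R^d_{>0}$, and $R$ is a positive definite circulant correlation matrix. The divergence of the log score is $\mathrm{KL}(Q\|P)$. For a target $Q=\mathcal N(0,\Sigma)$, define

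$$\varepsilon_{\rm stg}=\inf_{P\in\mathcal P_d:\ \tau_t=\Sigma_{tt}\ \forall t}\mathrm{KL}(Q\|P),\qquad \varepsilon_{\rm jnt}=\inf_{P\in\mathcal P_d}\mathrm{KL}(Q\|P).$$

The first quantity is the approximation error of [1, Lemma D.2]. It bounds the KL error of the staged population fit from below, whichever score is used to train the core.

### 2.2 Stationary targets

A stationary target has $\Sigma_{st}=\langle f(\omega)e^{i(s-t)\omega}\rangle$ for an even spectral density $f$. We always take $f$ bounded and bounded away from zero, with bounds that may depend on $d$. Multiplying $f$ by a constant changes neither error.

**Assumption 2.1 (Matérn-type target).** There are $\nu>0$ and $C_0$, independent of $d$, such that $f=f_d$ is continuously differentiable on the circle and, for $|\omega|\le\pi$,

$$C_0^{-1}\le f(\omega)\,(|\omega|+1/d)^{2\nu+1}\le C_0,\qquad |(\log f)'(\omega)|\le\frac{C_0}{|\omega|+1/d}.$$

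Section 4 verifies this for Matérn processes.

## 3 METHODOLOGY

### 3.1 Marginal Scales as a Taper

Call a vector $h\in\mathbb R^d_{>0}$ a *taper*, and say that $P$ has taper $h$ if $\tau_t\propto h_t^{-2}$. Put

$$H(z)=\sum_t h_tz^t,\qquad K(\omega)=\frac{|H(e^{i\omega})|^2}{\|h\|^2},\qquad I_k=\langle K(\cdot-\omega_k)f\rangle .$$

Since $\langle K\rangle=1$, Jensen's inequality gives

$$g_k:=\log I_k-\langle K(\cdot-\omega_k)\log f\rangle\ge0 .$$

Define the *leakage* and the *taper cost* by

$$L(h)=\frac12\sum_kg_k,\qquad T(h)=\frac d2\log\frac{\|h\|^2}{d}-\sum_t\log h_t .$$

Both are nonnegative and invariant under scaling of $h$.

**Lemma 3.1 (Decomposition).** *For a stationary target, the least KL divergence among forecasts in $\mathcal P_d$ with taper $h$ is*

$$L(h)+T(h)-\tfrac12E_d,\qquad E_d:=\log\det\Sigma-d\langle\log f\rangle\ge0 .$$

*The minimizer has variances $\tau_t=\Sigma_{00}\|h\|^2/(dh_t^2)$. Under Assumption 2.1, $E_d=\mathcal O(\log^3d)$.*

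The proof is in Appendix B. The staged fit corresponds to $h=\mathbf 1$, and the joint fit minimizes $L+T$.

### 3.2 The Price of Exact Marginals

**Theorem 3.2 (Staged and joint error).** *Under Assumption 2.1, the following hold as $d\to\infty$.*

*(i) If $0<\nu\le\frac12$, then $\varepsilon_{\rm stg}=\Theta(d^{2\nu})$ and $\varepsilon_{\rm jnt}=\Theta(d^{2\nu/(2\nu+1)})$.*

*(ii) If $\nu>\frac12$, then $\varepsilon_{\rm stg}=(\nu-\frac12)d\log d+\mathcal O(d)$ and*

$$\varepsilon_{\rm jnt}=(1+o(1))\,\frac{(2\nu-1)^{3/2}}{4\pi}\sqrt d\,(\log d)^{3/2}.$$

The proof is in Appendices C and D. The constant in (ii) arises as follows. Near frequency $d^{-1/2}$, the amplitude of the boundary jump must be damped by $e^{-\lambda}$, where $\lambda=\frac{2\nu-1}4\log d$. Leaving a band $[-\theta,\theta]$ undamped costs $d\theta\lambda/\pi$ in leakage. Damping outside the band forces $h$ to rise slowly from both ends, which costs $\lambda^2/(\pi\theta)$. The sum is smallest at $\theta=\sqrt{\lambda/d}$.

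**Remark 3.1 (Comparison with independence).** The best diagonal covariance has error $\frac d2(\log\langle f\rangle-\langle\log f\rangle)-\frac12E_d=\nu d\log d+\mathcal O(d)$. For $\nu>1/2$, a circulant core with exact marginals therefore removes asymptotically only the fraction $1/(2\nu)$ of this error. The joint fit removes a fraction tending to one.

### 3.3 How Far the Marginals Must Move

Write $\kappa(P)=\max_t\tau_t/\min_t\tau_t$. The true marginals have $\kappa=1$.

**Theorem 3.3 (Distortion trade-off).** *Let Assumption 2.1 hold with $\nu>\frac12$.*

*(i) There is $C=C(\nu,C_0)$ such that, for all large $d$ and every $P\in\mathcal P_d$,*

$$\frac1d\mathrm{KL}(Q\|P)\ge(\nu-\tfrac12)\log d-\tfrac12\log\kappa(P)-C .$$

*(ii) For fixed $\alpha>0$,*

$$\inf_{P\in\mathcal P_d:\ \kappa(P)\le d^\alpha}\mathrm{KL}(Q\|P)=\Big(\big(\nu-\tfrac12-\tfrac\alpha2\big)_++o(1)\Big)\,d\log d .$$

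*(iii) There are $P\in\mathcal P_d$ with $\mathrm{KL}(Q\|P)=o(d)$ for which all but $\mathcal O(\log^3d)$ marginals are exact.*

Thus a vanishing error per coordinate is possible with very few distorted marginals, but the distortion must be polynomial in $d$. The PAC analysis of [1] confines predicted variances to an interval $[\tau_{\min},\tau_{\max}]$. If this interval does not depend on $d$, part (i) shows that no training procedure can improve the leading term of the staged KL error.

**Beyond power-law spectra.** The construction extends to much more general spectral densities.

**Theorem 3.4 (General stationary targets).** *There are absolute constants $C,d_0$ with the following property. If $d\ge d_0$, $1\le V\le d^{1/4}$, and $\log f$ has total variation at most $V$ on the circle, then*

$$\varepsilon_{\rm jnt}\le C\sqrt d\,V^{3/2}.$$

*The bound is achieved by a taper that depends only on $d$ and $V$.*

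Assumption 2.1 gives total variation $\mathcal O(\log d)$. Theorem 3.2(ii) therefore shows that this order is attained with $V\asymp\log d$. Theorems 3.3 and 3.4 are proved in Appendix E.

## 4 EXAMPLES

**Matérn processes.** A Matérn process with fixed inverse range $b>0$ has spectral density proportional to $(b^2+u^2)^{-\nu-1/2}$ on $\mathbb R$. Sampling at the points $t/d$ gives, up to a factor independent of $\omega$,

$$f_d(\omega)=\sum_{j\in\mathbb Z}\big((b/d)^2+(\omega+2\pi j)^2\big)^{-\nu-1/2}.$$

The term $j=0$ has the size required by Assumption 2.1, and the others sum to $\mathcal O(1)$. Every term has logarithmic derivative at most $C/(|\omega|+1/d)$ in absolute value, so the sum does too.

**Autoregressions near a unit root.** The density $|1-(1-b/d)e^{i\omega}|^{-2m}$ satisfies the assumption with $\nu=m-\frac12$. Already for AR(1), exact marginals raise the error from $\Theta(\sqrt d)$ to $\Theta(d)$.

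**Seasonal ARMA processes.** Suppose the orders are fixed and all roots have distance at least $d^{-c}$ from the unit circle. Each root contributes $\mathcal O(\log d)$ to the variation of $\log f$. Theorem 3.4 gives joint error $\mathcal O(\sqrt d\log^{3/2}d)$, wherever the spectral peaks lie.

## 5 RELATED WORK

The model class and the formula for $\varepsilon_{\rm stg}$ in terms of the Fourier diagonal are taken from [1]. Circulant approximation of a stationary likelihood goes back to Whittle [2]. Pearl [3] and Gray [4] compare Toeplitz and circulant matrices for a fixed spectral density, where the loss per coordinate vanishes under regularity conditions. The optimal core for a given taper is T. Chan's circulant approximation [5] of the tapered covariance.

Leakage, and tapering as its remedy, are classical [6]. The closest statistical work is by Dahlhaus [7] on spectral peaks that sharpen with the sample size, by Stein [8] on periodograms over a fixed domain, and by Velasco [9] on nonstationary series. These papers analyze periodograms and estimators built from them. The first column of rates in Table 1 is a KL form of the same phenomenon, and we claim little novelty for it. To our knowledge, the optimal joint rates, their lower bounds over all positive tapers, and the sharp constant are new.

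The windows of Dolph [10] and Slepian [11] optimize sidelobe height and energy concentration. Our objective differs because a predictive density must pay the Jacobian $-\sum_t\log h_t$. Our lower bound uses the classical Poisson–Jensen method for one-sided functions [12]. Our construction starts from a limiting case of the Meixner–Pollaczek generating function [13].

Boundary effects can also be handled outside $\mathcal P_d$. Stroud, Stein and Lysen [14] embed the grid in a larger periodic one. Geoga [15] adds a low-rank term in Fourier coordinates.

## 6 CONCLUSION

On one-dimensional Matérn targets, freezing the marginals increases the KL approximation error of a rescaled circulant covariance by a polynomial factor. For $\nu>1/2$, the error per coordinate diverges for the staged fit and vanishes for the joint fit. We determined the optimal joint error, including its leading constant when $\nu>1/2$.

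**Limitations and future work.** The results concern population error under the log score and do not contradict the MMD guarantees of [1]. The improved forecasts are strongly overdispersed near the boundary, so they are unsuitable when every marginal must be calibrated. The relative errors in our proofs decay only logarithmically, and we ran no numerical experiments. Other transforms, low-rank cores and two-dimensional grids remain to be treated.

# Appendix

## A Notation

Constants $c,C>0$ may change from line to line. They depend only on $\nu$, $C_0$ and parameters declared fixed. The dimension $d$ is always sufficiently large.

*Cell $k$* is the arc $|\omega-\omega_k|\le\pi/d$, and $\langle\cdot\rangle_k$ is the average over it. Inside averages, polynomials are evaluated at $z=e^{i\omega}$. For a taper $h$, put

$$B(z)=(1-z)H(z),\qquad \beta_k=\langle|B|^2\rangle_k .$$

We call $h$ *normalized* if $\|h\|^2=d$. The convex function $\psi(x)=\frac12(x^2-1)-\log x$ satisfies $\psi(x)\ge\frac12(x-1)^2$. Since $\log x\le x-1$,

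$$T(h)\le\sum_t\psi(h_t),\quad\text{with equality for normalized }h. \tag{1}$$

For normalized $h$, the polynomial $U(z)=\sum_t(h_t-1)z^t$ therefore satisfies

$$B(z)=1-z^d+(1-z)U(z),\qquad \langle|U|^2\rangle\le2T(h). \tag{2}$$

The Poisson kernel $\Pi_r(\omega)=(1-r^2)/|1-re^{i\omega}|^2$ decreases in $|\omega|$ on $[-\pi,\pi]$, and

$$\langle\Pi_r\mathbf 1_{[-\theta,\theta]}\rangle=\frac2\pi\arctan\Big(\frac{1+r}{1-r}\tan\frac\theta2\Big). \tag{3}$$

## B Leakage

### B.1 Proof of Lemma 3.1

The optimal mean is zero. Normalize $h$ and put $M=\operatorname{diag}(h)$. Multiplication by $M$ maps the covariances with taper $h$ onto all real positive definite circulant matrices. It maps $\Sigma$ to $M\Sigma M$, whose diagonal in the unitary Fourier basis is $(I_k)$. If the circulant has eigenvalues $s_k$, then

$$2\,\mathrm{KL}=\sum_k\Big(\frac{I_k}{s_k}+\log s_k\Big)-d-2\sum_t\log h_t-\log\det\Sigma .$$

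The minimum is at $s_k=I_k$, which is admissible because $f$ and $K$ are even. This circulant has diagonal entries $d^{-1}\operatorname{tr}(M\Sigma M)=\Sigma_{00}$, which gives the formula for $\tau_t$.

The discrete Parseval identity gives $\sum_kK(\omega-\omega_k)=d$ for every $\omega$. Hence

$$2L(h)=\sum_k\log I_k-d\langle\log f\rangle, \tag{4}$$

and the decomposition follows.

Let $c_j$ be the Fourier coefficients of $\log f$, and let $\Delta_n$ be the $n\times n$ Toeplitz determinant of $f$, with $\Delta_0=1$. We use Szegő's theorems in the following form [16]: the sequence $\log\Delta_n-nc_0$ is nondecreasing, and it converges to $\sum_{j\ge1}j|c_j|^2$ whenever this sum is finite. Applied to the fixed function $f_d$, they give $0\le E_d\le\sum_{j\ge1} j|c_j|^2$.

Under Assumption 2.1, $|c_j|\le C(\log d)/j$ and $\sum_jj^2|c_j|^2\le Cd$. Splitting the sum at $j=d$ gives $E_d=\mathcal O(\log^3d)$. ∎

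### B.2 Two leakage estimates

**Lemma B.1 (Lower estimate).** *Under Assumption 2.1, let $h$ be normalized with $T(h)\le d^{2/3}$. Then, for $|k|\ge d^{1/3}$,*

$$g_k\ge\log\big(1+c|k|^{2\nu-1}\beta_k\big).$$

*Proof.* Let $\xi$ have density $K(\xi-\omega_k)/2\pi$ on the circle, and put $X=f(\xi)/I_k$. Then $\mathbb EX=1$ and $g_k=\mathbb E[X-1-\log X]$, with a nonnegative integrand.

We have $|H(e^{ix})|\le\pi/|x|+|U(e^{ix})|$. By (2), the mass of $K$ on $|x|>|\omega_k|/2$ is at most $C/|k|+4T(h)/d\le Cd^{-1/3}$. Outside an event of this probability, $f(\xi)\le Cf(\omega_k)$. Moreover, $f(\xi)\le d^Cf(\omega_k)$ always. Thus $\mathbb E\log f(\xi)\le\log f(\omega_k)+C$, and so

$$I_k\le Ce^{g_k}f(\omega_k).$$

The event $J=\{|\xi|\le\pi/d\}$ has probability $d^{-2}\langle|H|^2\rangle_k\ge c\beta_k/k^2$. On $J$ we have $X\ge c|k|^{2\nu+1}e^{-g_k}$. Therefore

$$c|k|^{2\nu-1}\beta_ke^{-g_k}\le\mathbb E[X\mathbf 1_J]\le1 .$$

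If $g_k\le1$, then $X\ge6$ on $J$. There $X-1-\log X\ge X/2$, so $\mathbb E[X\mathbf 1_J]\le2g_k$. In both cases,

$$|k|^{2\nu-1}\beta_k\le Ce^{g_k}\min(1,g_k)\le C(e^{g_k}-1).\qquad∎$$

**Lemma B.2 (Upper estimate).** *Let Assumption 2.1 hold and fix $\delta\in(0,\frac13]$. Suppose that $h_t\le2$ for all $t$, that $\|h\|^2\ge d/2$, and that $|B(e^{i\omega})|\le W(|\omega|)$ for a nonincreasing function $W\le C$. Then*

$$L(h)\le\frac12\sum_{k\ne0}\log\Big(1+C|k|^{2\nu-1}W\big((1-\delta)|\omega_k|\big)^2\Big)+C\log^2d .$$

*Proof.* We have $K(x)\le C\min\{d,\,W(|x|)^2/(dx^2)\}$, so $\langle|x|K\rangle\le C(\log d)/d$. Let $k\ne0$ and split $I_k=\langle K(x)f(\omega_k+x)\rangle$ at $|x|=(1-\delta)|\omega_k|$.

On the inner part, $\omega_k+x$ stays at distance at least $\delta|\omega_k|$ from zero on the circle. The derivative bound then gives $f(\omega_k+x)\le f(\omega_k)(1+C|x|/|\omega_k|)$. On the outer part, bound $K$ by its supremum and use $\langle f\rangle\le Cd^{2\nu}$. Together,

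$$\frac{I_k}{f(\omega_k)}\le1+\frac{C\log d}{|k|}+C|k|^{2\nu-1}W\big((1-\delta)|\omega_k|\big)^2 .$$

Also $I_0\le Cf(0)$. Finally, $\sum_k\log f(\omega_k)-d\langle\log f\rangle$ is at most the total variation of $\log f$, which is $\mathcal O(\log d)$. Insert these bounds in (4). ∎

## C An asymptotically optimal taper

**Lemma C.1 (Taper).** *Fix $\delta>0$ and an integer $q\ge0$. Let $\lambda,\theta>0$, and let $o(1)$ refer to the limit in which $1/\lambda$, $\lambda\theta$ and $\lambda^{3/2}/(d\theta)$ all tend to zero. When these three numbers are small enough, there is a taper $h$ such that:*

*(i) $T(h)\le(1+o(1))\,\lambda^2/(\pi\theta)$.*

*(ii) $|B|\le C$ on the circle, and $|B(e^{i\omega})|\le e^{-(1-o(1))\lambda}(\theta/|\omega|)^q$ for $(1+\delta)\theta\le|\omega|\le\pi$.*

*(iii) All $h_t\le2$, and $h_t=1$ for all but $\mathcal O(\lambda^{3/2}/\theta)$ indices. If $q=0$, all $h_t\ge e^{-\lambda}/2$.*

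*Proof.* Put $\eta=\lambda/\pi$ and, for $|z|<1$,

$$G(z)=\exp\Big(2\eta\sum_{j\ge1}\frac{\sin j\theta}{j}z^j\Big)=\sum_{j\ge0}p_jz^j .$$

Then $p_0=1$ and $\log|G(z)|=\lambda m(z)-\eta\theta$, where $m$ is the Poisson integral of $\mathbf 1_{[-\theta,\theta]}$. We use three lengths:

$$n_0=\lceil1/\theta\rceil,\qquad n_*=\eta\cot(\theta/2)\sim2\eta/\theta,\qquad n_1=\lceil\lambda^{3/2}/\theta\rceil .$$

*Step 1: the coefficients up to $n_*$ are positive and grow.* Differentiation gives $(1-2z\cos\theta+z^2)G'=2\eta\sin\theta\,G$. Hence $u_j=jp_j$ satisfies $u_0=0$, $u_1=2\eta\sin\theta$, and

$$u_{j+1}+u_{j-1}=2\Big(\cos\theta+\frac{\eta\sin\theta}j\Big)u_j\qquad(j\ge1).$$

For $1\le j\le n_*$, the bracket equals $\cosh y_j$, where

$$\sinh(y_j/2)=\sin(\theta/2)\sqrt{n_*/j-1}.$$

The $y_j$ decrease. We have $u_2/u_1=2\cosh y_1\ge e^{y_1}$, and inductively

$$u_{j+1}/u_j\ge e^{y_j}+e^{-y_j}-e^{-y_{j-1}}\ge e^{y_j}.$$

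In this range $(u_j)$ is therefore positive and convex, so $u_{n_0}\ge n_0u_1$. It follows that

$$p_j\ge\frac{n_0u_1}{n_*}\exp\sum_{n_0\le i<j}y_i\ \ge\ c\,\theta\exp\sum_{n_0\le i<j}y_i\qquad(n_0\le j\le n_*).$$

Since $\lambda\theta\to0$, we have $y_j=(1+o(1))\theta\sqrt{n_*/j-1}$ uniformly in $j$. The integrals $\int_0^1\sqrt{1/x-1}\,dx=\pi/2$ and $\int_0^1\sqrt{x(1-x)}\,dx=\pi/8$ give

$$\sum_{j\le n_0}y_j=\mathcal O(\sqrt\lambda),\qquad\sum_{j\le n_*}y_j\sim\lambda,\qquad\sum_{j\le n_*}jy_j\sim\frac{\lambda^2}{2\pi\theta}. \tag{5}$$

Consequently, for every $0\le n\le n_*$,

$$\sum_{j=0}^np_j\ge\exp\Big(\sum_{j=1}^ny_j-C\sqrt\lambda\Big). \tag{6}$$

For $n<2n_0$ this follows from $p_0=1$. For larger $n$, sum the bound on $p_j$ over the last $n_0$ indices, and note that any $n_0$ of the $y_j$ sum to $\mathcal O(\sqrt\lambda)$.

*Step 2: damping makes the later coefficients negligible.* Put $\gamma=\lambda^{-1/4}$ and define $\rho\in(0,1)$ by $(1-\rho)/(1+\rho)=\gamma\tan(\theta/2)$. Then $\rho\le e^{-\gamma\theta}$ and $e^{-3\eta\gamma}\le\rho^{n_*}\le e^{-2\eta\gamma}$. By (3),

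$$\log G(\rho)=\eta(\pi-\theta)-2\eta\arctan\gamma .$$

The boundary modulus of the bounded function $G$ is $e^{\eta(\pi-\theta)}$ on $(-\theta,\theta)$ and less than one off $[-\theta,\theta]$. Parseval's identity and $p_0=1$ give $\sum_{j\ge1}p_j^2\le(\theta/\pi)e^{2\eta(\pi-\theta)}$. By Cauchy–Schwarz, for real $n\ge0$,

$$\frac1{G(\rho)}\sum_{j>n}|p_j|\rho^j\le C\gamma^{-1/2}e^{2\eta\arctan\gamma}\rho^n. \tag{7}$$

At $n=n_*$ this is $o(1)$, because $\eta(\gamma-\arctan\gamma)\ge c\lambda^{1/4}$. At $n=n_1$ it is at most $e^{-\lambda}$.

Let $A(z)=Z^{-1}\sum_{j\le n_1}p_j\rho^jz^j$, with $Z$ chosen so that $A(1)=1$. Then $Z=(1+\mathcal O(e^{-\lambda}))G(\rho)\le2e^\lambda$, and

$$|A(e^{i\omega})|\le2\exp\big(\lambda[m(\rho e^{i\omega})-m(\rho)]\big)+2e^{-\lambda}.$$

Monotonicity of the Poisson kernel gives $m(\rho e^{i\omega})\le m(\rho)=1-o(1)$. For $|\omega|\ge(1+\delta)\theta$, the value $m(\rho e^{i\omega})$ is at most the mass of $\Pi_\rho$ outside $[-\delta\theta,\delta\theta]$, which is $o(1)$ by (3). Thus

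$$|A|\le4\ \text{ on the circle},\qquad |A(e^{i\omega})|\le e^{-(1-o(1))\lambda}\ \text{ for }|\omega|\ge(1+\delta)\theta. \tag{8}$$

*Step 3: the cost of one edge.* Let $a_n$ be the sum of the coefficients of $A$ up to degree $n$. By Step 1, $a_n$ increases for $n\le n_*$. By (7), $a_n=1+o(1)$ uniformly for $n\ge\lfloor n_*\rfloor$, and $a_n=1$ for $n\ge n_1$. In particular, $e^{-\lambda}/2\le a_n\le2$ for all $n\ge0$.

For $n\le n_*$ we have $a_n\ge Z^{-1}\rho^{n_*}\sum_{j\le n}p_j$. By (5) and (6),

$$-\log a_n\le\sum_{n<j\le n_*}y_j+o(\lambda).$$

Summing over $n$ gives

$$\sum_{n\ge0}\psi(a_n)\le\sum_{j\le n_*}jy_j+o(\lambda n_*)+\mathcal O(n_1)=(1+o(1))\frac{\lambda^2}{2\pi\theta}. \tag{9}$$

*Step 4: smoothing and reflection.* Put $\tilde A(z)=A(z)\big(n_0^{-1}\sum_{j<n_0}z^j\big)^q$. On the circle, the extra factor has modulus at most $\min(1,\pi\theta/|\omega|)^q$.

The partial sums of the coefficients of $\tilde A$ are $\tilde a_n=\mathbb E\,a_{n-S}$. Here $S$ is a sum of $q$ independent uniform variables on $\{0,\dots,n_0-1\}$, and $a_j=0$ for $j<0$. By convexity, $\sum_{n\ge qn_0}\psi(\tilde a_n)\le\sum_{n\ge0}\psi(a_n)$. For $n<qn_0$,

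$$\tilde a_n\ge\tfrac12e^{-\lambda}\,\mathbb P(S\le n)\ge\tfrac12e^{-\lambda}\Big(\frac{n+1}{qn_0}\Big)^q,$$

so these indices contribute $\mathcal O(\lambda/\theta)$. Hence (9) also holds for $\tilde a$.

Set $h_t=\tilde a_{\min(t,d-1-t)}$. Since $\deg\tilde A=\mathcal O(\lambda^{3/2}/\theta)=o(d)$, we have $B(z)=\tilde A(z)-z^d\tilde A(1/z)$. Now (i) follows from (1) and (9), (ii) from (8), and (iii) from Step 3. ∎

## D Proof of Theorem 3.2

The term $E_d$ in Lemma 3.1 is negligible against all the stated rates. It suffices to estimate $L(\mathbf 1)$ and $\inf_h(L+T)$.

### D.1 The staged error

For $h=\mathbf 1$ we have $T=0$, $B=1-z^d$ and $\beta_k=2$. Lemma B.2 with $W=2$ gives both upper bounds. For $\nu\le\frac12$, Lemma B.1 gives $L\ge c\sum_{|k|\ge d^{1/3}}|k|^{2\nu-1}\ge cd^{2\nu}$.

For $\nu>\frac12$ we prove a bound for every normalized $h$. Restricting the integral that defines $I_k$ to $|\omega|\le\pi/d$ gives $I_k\ge cd^{2\nu-1}\langle|H|^2\rangle_k$. Concavity of the logarithm and Jensen's formula give

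$$\sum_k\log\langle|H|^2\rangle_k\ge d\,\langle\log|H|^2\rangle\ge2d\log h_0 .$$

Since $\langle\log f\rangle=\mathcal O(1)$, equation (4) yields

$$L(h)\ge d\big((\nu-\tfrac12)\log d+\log h_0-C\big). \tag{10}$$

Taking $h=\mathbf 1$ gives the remaining lower bound.

### D.2 The joint error for $\nu\le\frac12$

Put $n=\lfloor d^{1/(2\nu+1)}\rfloor$, so that $d/n\asymp n^{2\nu}\asymp d^{2\nu/(2\nu+1)}$.

*Upper bound.* Let $w=\lceil d/n\rceil$ and $h_t=\min\{1,(t+1)/w,(d-t)/w\}$. By (1), $T(h)\le2\sum_{j\le w}\log(w/j)\le2w$. Lemma B.2 applies with $W(x)=2\min\{1,\pi/(wx)\}$ and gives

$$L(h)\le C\sum_{k\ge1}k^{2\nu-1}\min(1,n^2/k^2)+C\log^2d\le Cn^{2\nu}.$$

*Lower bound.* Let $h$ be normalized. We may assume $T(h)\le c_1d/n$ for a small constant $c_1$. By (2),

$$\sum_{n\le k<2n}\langle|1-z|^2|U|^2\rangle_k\le C(n/d)^2\cdot2d\,T(h)\le Cc_1n .$$

For small $c_1$, at least half of these terms are at most $1/4$. For those $k$, (2) and the triangle inequality give $\sqrt{\beta_k}\ge\sqrt2-\frac12$. Lemma B.1 then gives $L(h)\ge cn\cdot n^{2\nu-1}$.

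### D.3 The joint error for $\nu>\frac12$

Put

$$\lambda=\frac{2\nu-1}4\log d,\qquad\theta=\sqrt{\lambda/d},\qquad N=\sqrt d\,\lambda^{3/2}=d\theta\lambda=\lambda^2/\theta .$$

We must show that $\inf_h(L+T)\sim2N/\pi$.

*Upper bound.* Fix $\delta\in(0,\frac13]$ and an integer $q\ge\nu+\frac12$. Take the taper of Lemma C.1 with $(1+\delta)\lambda$ in place of $\lambda$. Its cost is $T\le((1+\delta)^2+o(1))N/\pi$.

Apply Lemma B.2 with the bound of Lemma C.1(ii) as $W$, and note that $(d\theta)^{2\nu-1}=e^{(2+o(1))\lambda}$. At most $(1+3\delta)d\theta/\pi$ nonzero indices have $|\omega_k|\le(1+3\delta)\theta$. Each contributes at most $(1+o(1))\lambda$.

For the other indices, $(1-\delta)|\omega_k|\ge(1+\delta)\theta$, and so

$$|k|^{2\nu-1}W\big((1-\delta)|\omega_k|\big)^2\le e^{-(2\delta-o(1))\lambda}(\theta/\omega_k)^2 .$$

They contribute $\mathcal O(d\theta)=o(N)$ in total. Thus $L\le(1+3\delta+o(1))N/\pi$. Let $\delta\downarrow0$.

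*Lower bound.* Take any sequence of normalized tapers with $L+T=\mathcal O(N)$. Pass to a subsequence along which $L/N\to\ell$, and fix $s>\pi\ell$. We show that

$$\liminf T/N\ge\frac1{\pi s}. \tag{11}$$

Letting $s\downarrow\pi\ell$ then rules out $\ell=0$ and gives $\liminf(L+T)/N\ge\ell+1/(\pi^2\ell)\ge2/\pi$, as required.

*Step 1: reduction to cell averages.* Fix $y>0$ and put $r=e^{-y\theta}$. Let $\pi_k$ be the mass of cell $k$ under the probability density $\Pi_r/2\pi$. Since $d(1-r)\to\infty$, the kernel $\Pi_r$ varies by a factor of at most $2$ on each cell. Subharmonicity of $\log|B|$, followed by Jensen's inequality within each cell, gives

$$2\log B(r)\le\langle\Pi_r\log|B|^2\rangle\le\sum_k\pi_k\log(2\beta_k). \tag{12}$$

We have $\Pi_r(\omega)|1-e^{i\omega}|^2\le(1-r^2)/r\le C\theta$. By (2),

$$\sum_k\pi_k\beta_k\le2\langle\Pi_r|B|^2\rangle\le C(1+\theta T)\le C\lambda^2 .$$

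Concavity therefore gives

$$\sum_k\pi_k\log(1+\beta_k)=\mathcal O(\log\lambda). \tag{13}$$

*Step 2: small leakage makes $B(r)$ small.* Put $x_k=\min\{1,g_k/(2\lambda)\}$ for $|k|\ge\sqrt d$, and $x_k=1$ otherwise. For $|k|\ge\sqrt d$ we have $|k|^{2\nu-1}\ge e^{2\lambda}$, so Lemma B.1 gives $\log\beta_k\le g_k-2\lambda+C$. Hence, for every $k$,

$$\log\beta_k\le\log(1+\beta_k)+C-2\lambda(1-x_k). \tag{14}$$

The step function equal to $x_k$ on cell $k$ takes values in $[0,1]$. Its integral is at most

$$\frac{2\pi}d\Big(2\sqrt d+1+\frac L\lambda\Big)=(2\pi\ell+o(1))\theta\le2s\theta .$$

Among all such functions, $\mathbf 1_{[-s\theta,s\theta]}$ has the largest integral against $\Pi_r$. By (3), $\sum_k\pi_kx_k\le\frac2\pi\arctan(s/y)+o(1)$. Combining this with (12)–(14),

$$\log B(r)\le-\lambda\big(\Psi(y)-o(1)\big),\qquad\Psi(y):=\frac2\pi\arctan\frac ys. \tag{15}$$

*Step 3: positivity makes $h$ small near the ends.* Fix $\delta>0$ and $j\ge1$, and put $n=\lfloor\delta\lambda/\theta\rfloor$. Let $\bar h_j$ be the mean of $h$ on the block $(j-1)n\le t<jn$. Since all $h_t$ are positive and $(1-r)n\to\infty$,

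$$B(r)=(1-r)\sum_th_tr^t\ge(1-r)\,n\,r^{jn}\,\bar h_j\ge e^{-yj\delta\lambda}\,\bar h_j .$$

By convexity, the sum of $\psi(h_t)$ over the block is at least $n\psi(\bar h_j)\ge-n\log\bar h_j-n/2$. By (15), this sum divided by $N$ has lower limit at least $\delta(\Psi(y)-yj\delta)$. This holds for every fixed $y$. The lower limit is thus at least $\delta\varphi(j\delta)$, where

$$\varphi(x)=\sup_{y>0}\big(\Psi(y)-xy\big)=\int_0^\infty(\Psi'(y)-x)_+\,dy .$$

The last equality holds because $\Psi$ is concave and $\Psi(0)=0$.

Reversing $h$ changes neither $L$ nor $T$, so the same bounds hold at the other end. The function $\varphi$ is bounded, nonincreasing and compactly supported. Hence only $\mathcal O(\lambda/\theta)=o(d)$ coordinates are involved, and the blocks at the two ends are disjoint. By (1) and $\psi\ge0$,

$$\liminf\frac TN\ge2\delta\sum_{j\ge1}\varphi(j\delta).$$

As $\delta\downarrow0$, the right-hand side tends to

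$$2\int_0^\infty\varphi(x)\,dx=\int_0^\infty\Psi'(y)^2\,dy=\frac4{\pi^2}\int_0^\infty\frac{s^2\,dy}{(s^2+y^2)^2}=\frac1{\pi s}.$$

This proves (11) and the theorem. ∎

## E Remaining proofs

### E.1 Proof of Theorem 3.3

*(i)* The normalized taper of $P$ has $\max_th_t\ge1$, so $h_0^2\ge1/\kappa(P)$. Apply (10), $T\ge0$ and Lemma 3.1.

For (ii) and (iii), use Lemmas C.1 and B.2 with $q=0$ and $\delta=\frac13$. Splitting the frequencies at $|\omega_k|=2\theta$ gives

$$L+T\le\frac d2\log\big(1+Cd^{2\nu-1}e^{-(2-o(1))\lambda}\big)+C\big(d\theta\log d+\lambda^2/\theta+\log^2d\big). \tag{16}$$

*(ii)* The lower bound follows from (i) and $\mathrm{KL}\ge0$. For the upper bound, take $\lambda=\frac\alpha2\log d-\log4$ and $\theta=d^{-1/2}$ in (16). Lemma C.1(iii) gives $\kappa(P)\le16e^{2\lambda}=d^\alpha$.

*(iii)* Take $\lambda=2\nu\log d$ and $\theta=(\log d)^{-3/2}$. Then (16) is $o(d)$, and $h_t=1$ for all but $\mathcal O(\log^3d)$ indices. Multiply the optimal covariance of Lemma 3.1 by $v=d/\|h\|^2=1+o(1)$. Every marginal with $h_t=1$ becomes exact, and the divergence increases by $\frac d2(v^{-1}-1+\log v)=o(d)$. ∎

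### E.2 Proof of Theorem 3.4

Take $\theta=\sqrt{V/d}$ and $\lambda=\lambda_0V$, where $\lambda_0\ge1$ is a large absolute constant. Both $\lambda\theta$ and $\lambda^{3/2}/(d\theta)$ tend to zero as $d\to\infty$, uniformly in $V\le d^{1/4}$. Lemma C.1 with $q=0$ and $\delta=1$ gives a taper with

$$T\le CV^2/\theta,\qquad\|h\|^2\ge d/2,\qquad|B(e^{i\omega})|\le e^{-\lambda/2}\ \text{ for }|\omega|\ge2\theta .$$

The mass of $K$ outside $[-2\theta,2\theta]$ is therefore at most $Ce^{-\lambda}/(d\theta)$. Since $\sup f/\inf f\le e^V\le e^\lambda$,

$$I_k\le\Big(1+\frac C{d\theta}\Big)\sup_{|x|\le2\theta}f(\omega_k+x).$$

The logarithm of this supremum exceeds $\langle\log f\rangle_k$ by at most the variation of $\log f$ on the arc $|\omega-\omega_k|\le2\theta+\pi/d$. Each point lies in $\mathcal O(d\theta)$ of these arcs. By (4), $L\le C/\theta+Cd\theta V$. Since $E_d\ge0$, Lemma 3.1 gives

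$$\varepsilon_{\rm jnt}\le C\big(V^2/\theta+d\theta V\big)\le C\sqrt d\,V^{3/2}.\qquad∎$$
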